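# Approximate Elimination for Discrete Variational Inequalities with Pointwise Constraints. Study of the Vector Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities that couple a diffusion on a finite network with arbitrary pointwise convex constraints or maximal monotone laws. Eliminating the unknowns inside the subdomains leaves a nonlinear, nonlocal operator on the interface. We replace it by the linear Schur complement plus a pointwise law, obtained from the subdomain solutions for constant shifts of the data. The resulting iteration contracts by $\cos(\pi/8)$ for symmetric diffusions with unknowns in any Hilbert space, and by $1/\sqrt2$ for balanced non-symmetric diffusions with scalar unknowns. For symmetric minimization problems we determine the reduced energy, minus its tangent plane, up to absolute factors. For a fixed number of components and a polynomially bounded condition number, repeated elimination solves these problems in polylogarithmic parallel time and polynomial work.

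**Key-words:** variational inequalities, decomposition methods, nonlinear Schur complement, monotone operators, parallel algorithms.

## 1 Introduction

In this work we analyze what remains of a variational inequality once its interior unknowns have been eliminated. The question comes from the method of González, Rofman and Reyero [8]. They freeze an intermediate variable $g$, obtain a partial solution $\bar u(g)$ and a reduced energy $J_I(g)$, and correct $g$ by a projected gradient step. Their proof of geometric convergence uses a Lipschitz family of linear liftings (hypotheses (10) and (11) of [8]), which makes the gradient $S$ of $J_I$ Lipschitz continuous. Recent geometric rates for nonlinear interface equations also rest on a Lipschitz bound [7]. Strong convergence can be obtained without one [1].

No uniform bound of this kind is available. Join an interface node to a Dirichlet node by a chain of $N$ unit springs, and impose $u\ge0$ at the neighbour of the interface node. Then $S(g)=g/N$ for $g\ge0$ and $S(g)=g$ for $g\le0$.

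We show that, for pointwise constraints, the lack of smoothness can be isolated in a pointwise term. Our approximation at an interface node $x$ is

$$S_x(g+e)\ \approx\ (\Lambda e)_x+S_x(g+e_x\mathbf 1), \tag{1}$$

where $\Lambda$ is the Schur complement of the unconstrained problem and $\mathbf 1$ is the constant function. With $k$ interface nodes and $m$ components, the left side is a nonlinear function of $km$ variables. The last term is a function of $m$ variables.

We prove three results for the network problem of section 2.

- For symmetric minimization problems with unknowns in any Hilbert space, $J_I$ minus its tangent plane lies between $1/5$ and $2$ times the sum of the linear interface energy and a pointwise energy (Theorem 1).
- The iteration based on (1) contracts by an absolute factor when the network is symmetric or the unknown is scalar (Theorem 2). The factor is independent of the constraints, the coefficients, the subdomains and the number of components. The pointwise laws need not be gradients. An example shows that the two alternative hypotheses cannot both be dropped.
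- Symmetric minimization problems with $n$ nodes, a fixed number $m$ of components and condition number $\kappa$ are solved to relative accuracy $\varepsilon$ in $O(\log^4(n\kappa)\log(1/\varepsilon))$ parallel steps. The work is $(n\kappa)^{O(m)}\log(1/\varepsilon)$, an evaluation of a nodal Moreau envelope counting as one operation (Theorem 3).

The closest earlier work is that of Chen, Peng and Wang [4]. For a scalar one-sided constraint they eliminate nodes of degree one exactly, recording the result as a convex function at the neighbour, and obtain a nearly linear sequential algorithm. They identify the lack of elimination for nodes of higher degree as an obstacle. Chains of linear Schur complements were used for approximate box constraints in [5], and for linear block systems in [11].

As to parallel time, Vladu [16] obtains $\tilde O(n^{1/3})$ for scalar obstacle problems, and polylogarithmic time is known for the scalar problem of $M$-matrix scaling [13]. For general vector constraints, such as balls, cones or simplices, we know of no earlier bound below a power of $n$ or $\kappa$. Interior point methods use $\tilde O(\sqrt n)$ steps [14].

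Vector problems have no order comparison principle. We use instead a form of Kato's inequality [9], integrated against harmonic measure. The comparison with a family of solutions indexed by constants is inspired by the entropies of Kruzhkov [10] and of Audusse and Perthame [2]. For linear problems, (1) preserves row sums, as modified incomplete factorizations do [6]. The repeated squaring in section 4 is taken from [15].

Section 2 states the problem. Section 3 introduces the approximate elimination and proves the first two theorems. Section 4 applies it hierarchically. The properties of the interface operator are established in the Appendix.

## 2 Variational problem

Let $Z$ be a finite set of nodes. One of them, denoted by $o$, carries the Dirichlet condition. We are given weights $c_{zw}\ge0$, with $c_{zz}=0$, whose graph is strongly connected and *balanced*:

$$\sum_w c_{zw}=\sum_w c_{wz}=:d_z\qquad\forall z\in Z. \tag{2}$$

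The network is *symmetric* if $c_{zw}=c_{wz}$. Two-point schemes for diffusion with arbitrary positive coefficients give symmetric networks. Upwind terms for a divergence-free convection preserve (2).

Let $X$ be a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For $u\in X^Z$ we put

$$(Lu)_z=\sum_wc_{zw}(u_z-u_w),\qquad \gamma_z(u)=\tfrac12\sum_wc_{zw}|u_z-u_w|^2,\qquad \|u\|^2=\sum_z\gamma_z(u).$$

Expanding the squares gives

$$\langle (Lu)_z,u_z\rangle=\tfrac12\,(L|u|^2)_z+\gamma_z(u). \tag{3}$$

By (2), $\sum_z(Lf)_z=0$ for every $f$. Hence $\sum_z\langle(Lu)_z,u_z\rangle=\|u\|^2$, and $\|\cdot\|$ is a Hilbert norm on $V=\{u\in X^Z:u_o=0\}$.

For each $z\ne o$, let $\beta_z$ be a maximal monotone operator on $X$. The problem is:

$$\boxed{\mathbf P}\qquad\text{Find }u^*\in V\text{ such that }\ 0\in(Lu^*)_z+\beta_z(u^*_z)\quad\forall z\ne o.$$

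The sum of a maximal monotone operator and a Lipschitz, strongly monotone operator has exactly one zero [3]. This gives existence and uniqueness for $\mathbf P$ and for the auxiliary inclusions below.

When $\beta_z$ is the normal cone of a closed convex set $C_z$, minus a load $f_z$, problem $\mathbf P$ is the usual variational inequality on $K=\prod_zC_z$. We call $\mathbf P$ a *symmetric minimization problem* if the network is symmetric and $\beta_z=\partial\varphi_z$, with $\varphi_z$ proper, convex and lower semicontinuous. In that case $u^*$ minimizes

$$J(u)=\tfrac12\|u\|^2+\sum_{z\neq o}\varphi_z(u_z).$$

## 3 Solution by approximate elimination

Let $\Gamma\subset Z$ be any set containing $o$, which we call the interface. The connected components of $\Omega=Z\setminus\Gamma$ are the subdomains. For $g,h\in X^\Gamma$ we write $(g,h)=\sum_{x\in\Gamma}\langle g_x,h_x\rangle$.

### 3.1 Preliminary definitions

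**Definition 1** *For $g\in X^\Gamma$, with $g_o$ arbitrary, $\bar u(g)$ is the solution of*

$$\boxed{\mathbf{VI}}\qquad u=g\ \text{ on }\Gamma,\qquad 0\in(Lu)_z+\beta_z(u_z)\quad\forall z\in\Omega .$$

*The interface operator is $S_x(g)=(L\bar u(g))_x$, $x\in\Gamma$.*

Problem $\mathbf{VI}$ splits into independent problems on the subdomains.

**Definition 2** *We denote by $Eg$ and $\Lambda g$ the values of $\bar u(g)$ and $S(g)$ when all the $\beta_z$ vanish, and we put*

$$[g]^2=(\Lambda g,g)=\|Eg\|^2 .$$

Thus $[\cdot]$ is a Hilbert norm on $\{g:g_o=0\}$. On a symmetric network, $Eg$ minimizes $\|\cdot\|$ among the extensions of $g$, so

$$[\,u|_\Gamma]\le\|u\|\qquad\forall u\in X^Z. \tag{4}$$

**Definition 3** *The pointwise law at $g$ is the family of maps*

$$B^g_x:X\to X,\qquad B^g_x(t)=S_x(g+t\mathbf 1),\qquad x\in\Gamma .$$

*The shift $t$ is applied at every node of $\Gamma$, including $o$.*

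**Remark 1** *Each $B_x^g$ is Lipschitz continuous and monotone (Lemmas 2 and 3 of the Appendix). Its Lipschitz constant will not enter any rate.*

### 3.2 Decomposition of the energy along the interface

For $x\in\Gamma$, let $\omega_x:Z\to\mathbb R$ be the harmonic measure defined by

$$L^{\mathsf T}\omega_x=0\ \text{ on }\Omega,\qquad \omega_x(x)=1,\qquad \omega_x=0\ \text{ on }\Gamma\setminus\{x\}.$$

These functions form a nonnegative partition of unity (Lemma 1). Therefore the seminorms

$$\|u\|_x^2=\sum_z\omega_x(z)\gamma_z(u)\qquad\text{satisfy}\qquad\sum_{x\in\Gamma}\|u\|_x^2=\|u\|^2. \tag{5}$$

The following estimate, proved in the Appendix, takes the place of the lifting hypotheses of [8].

**Proposition 1** *For $g,e,\delta\in X^\Gamma$, let*

$$R=\sum_{x\in\Gamma}\big\langle S_x(g+e)-B^g_x(\delta_x),\,e_x-\delta_x\big\rangle+(\Lambda e,\delta).$$

*Then*

$$\sum_{x\in\Gamma}\|\bar u(g+e)-\bar u(g+\delta_x\mathbf 1)\|_x^2\le R. \tag{6}$$

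*If $X=\mathbb R$, we also have $R\ge\frac12[e]^2$.*

Taking $\delta=e$ in (6) we get

$$\sum_{x\in\Gamma}\|\bar u(g+e)-\bar u(g+e_x\mathbf 1)\|_x^2\le[e]^2 . \tag{7}$$

Seen from $x$, the solution is thus close to the solution for a constant shift. The total discrepancy is at most the *linear* energy of $e$, whatever the constraints. Equality holds in (7) when the $\beta_z$ vanish.

### 3.3 Structure of the reduced energy

In this subsection $\mathbf P$ is a symmetric minimization problem. The reduced energy is

$$J_I(g)=\min\Big\{\tfrac12\|v\|^2+\sum_{z\in\Omega}\varphi_z(v_z)\ :\ v=g\text{ on }\Gamma\Big\}.$$

We fix $g$ and write

$$F(e)=J_I(g+e)-J_I(g)-(S(g),e),\qquad Q(e)=\tfrac12[e]^2 .$$

**Theorem 1**

1. *There are functions $\Phi_x:X\to[0,\infty)$ such that $\Phi(e)=\sum_x\Phi_x(e_x)$ satisfies, for every $e\in X^\Gamma$,*
$$\big|\sqrt{F(e)}-\sqrt{\Phi(e)}\,\big|\le\sqrt{Q(e)}. \tag{8}$$
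*Moreover $\frac15(Q+\Phi)\le F\le2(Q+\Phi)$.*

2. *If $X=\mathbb R$, the convex functions $\Psi_x(t)=\int_0^t\big(B^g_x(s)-B^g_x(0)\big)ds$ satisfy*
$$\sum_x\Psi_x(e_x)\le F(e)\le\sum_x\Psi_x(e_x)+Q(e).$$

**Proof.**

1. Put $u=\bar u(g)$ and, for $z\in\Omega$,
$$\psi_z(t)=\varphi_z(u_z+t)-\varphi_z(u_z)+\langle(Lu)_z,t\rangle .$$
Since $-(Lu)_z\in\partial\varphi_z(u_z)$, we have $\psi_z\ge\psi_z(0)=0$. For $\theta>0$ let
$$F_\theta(e)=\min\Big\{\tfrac\theta2\|w\|^2+\sum_{z\in\Omega}\psi_z(w_z)\ :\ w=e\text{ on }\Gamma\Big\},$$
and let $w_\theta(e)$ be the minimizer. Expanding $\|u+w\|^2$ shows that $F=F_1$. In particular $F\ge Q$, by (4).

   Extending $e$ by zero gives $0\le F_\theta(e)\le C\theta\,(e,e)$, with $C$ depending only on the network. Hence $J_I$ is differentiable with gradient $S$, and $F_\theta(e)\to0$ as $\theta\to0$.

   Subtracting the optimality conditions for two parameters yields
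$$\theta\,\|w_\theta(e)-w_{\theta'}(e)\|\le|\theta-\theta'|\,\|w_{\theta'}(e)\|,$$
so $w_\theta(e)$ is continuous in $\theta$. The function $\theta\mapsto F_\theta(e)$ is concave, with supergradient $\frac12\|w_\theta(e)\|^2$. Using (5), we obtain
$$F(e)=\frac12\int_0^1\sum_x\|w_\theta(e)\|_x^2\,d\theta .$$
We define
$$\Phi_x(t)=\frac12\int_0^1\|w_\theta(t\mathbf 1)\|_x^2\,d\theta\ \le\ F(t\mathbf 1).$$
Now $w_\theta$ is the solution map of $\mathbf{VI}$ for the laws $\theta^{-1}\partial\psi_z$. Inequality (7), at the base point $0$, gives
$$\sum_x\|w_\theta(e)-w_\theta(e_x\mathbf 1)\|_x^2\le2Q(e)\qquad\forall\theta>0.$$
We integrate in $\theta$, and Minkowski's inequality gives (8). Finally, (8) implies $F\le2(Q+\Phi)$ and, as $Q\le F$, also $\Phi\le4F$.

2. We have $\sum_x\Psi_x(t)=F(t\mathbf 1)$, because both sides vanish at $0$ and have the same derivative. Let $t_0=\min_xe_x$. Integrating along the path $t\mapsto\min(e,t)$, $t\ge t_0$, we get
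$$F(e)-\sum_x\Psi_x(e_x)=\sum_x\int_{t_0}^{e_x}\Big(S_x\big(g+\min(e,t)\big)-S_x(g+t\mathbf 1)\Big)dt .$$
By Lemma 4, the integrand lies between $0$ and $\sum_y\lambda_{xy}(t-e_y)_+$, where $\lambda_{xy}$ are the weights of $\Lambda$ given in Lemma 1. These weights are symmetric here. So the right side lies between $0$ and $\frac12\sum_{x,y}\lambda_{xy}(e_x-e_y)_+^2=Q(e)$. □

**Remark 2** *We do not assert that the $\Phi_x$ are convex. The algorithm below uses the monotone laws $B_x^g$ and does not need them.*

### 3.4 The approximate interface problem

The trace $g^*=u^*|_\Gamma$ satisfies $u^*=\bar u(g^*)$ and

$$\boxed{\mathbf P_I}\qquad 0\in S_x(g^*)+\beta_x(g_x^*)\quad\forall x\in\Gamma\setminus\{o\}.$$

Let $g$ be a tentative value with $g_o=0$. Substituting (1) in $\mathbf P_I$, we look for a correction $\delta$, with $\delta_o=0$, such that

$$\boxed{\mathbf{VI}_I}\qquad 0\in(\Lambda\delta)_x+B^g_x(\delta_x)+\beta_x(g_x+\delta_x)\quad\forall x\in\Gamma\setminus\{o\}.$$

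By Remark 1 it has a unique solution. It is a problem of the same type as $\mathbf P$, posed on $\Gamma$.

### 3.5 Iterative solution of the interface problem

#### 3.5.1 Description of the algorithm

**Algorithm**

[1] Choose $g^0$ with $g^0_o=0$ and a relaxation parameter $\rho>0$. Put $\nu=0$.

[2] Form the law $B^{g^\nu}$ from the problems $\mathbf{VI}$ with data $g^\nu+t\mathbf 1$.

[3] Solve $\mathbf{VI}_I$ at $g=g^\nu$, obtaining $\delta^\nu$.

[4] Put $u^\nu=\bar u(g^\nu+\delta^\nu)$.

[5] Put $g^{\nu+1}=g^\nu+\rho\,\delta^\nu$, increase $\nu$ and return to [2].

Step [2] involves a family of independent problems indexed by $t\in X$. The next theorem counts iterations, and not the cost of representing this family. That cost is accounted for in the hierarchical method of section 4.

#### 3.5.2 Convergence of the algorithm

**Theorem 2** *Let the $\beta_z$ be arbitrary maximal monotone operators and let $\Gamma$ be any interface. Suppose that either*

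1. *the network is symmetric, $\rho=\frac12$ and $\sigma=\cos(\pi/8)$, or*
2. *$X=\mathbb R$, $\rho=1$ and $\sigma=1/\sqrt2$.*

*Then, for every $g^0$ and every $\nu\geq0$,*

$$[g^{\nu+1}-g^*]\le\sigma\,[g^\nu-g^*],\qquad\|u^\nu-u^*\|\le3\,\sigma^\nu\,[g^0-g^*].$$

**Proof.** We write $g=g^\nu$, $\delta=\delta^\nu$ and $e=g^*-g$, and we let $R$ be as in Proposition 1. From $\mathbf P_I$, $\mathbf{VI}_I$ and the monotonicity of $\beta_x$,

$$\langle S_x(g+e)-B_x^g(\delta_x),\,e_x-\delta_x\rangle\le\langle(\Lambda\delta)_x,\,e_x-\delta_x\rangle .$$

At $x=o$ both sides vanish. Summing over $x$, we obtain

$$0\le R\le(\Lambda\delta,e-\delta)+(\Lambda e,\delta)=[e]^2-[e-\delta]^2 . \tag{9}$$

The last identity does not require $\Lambda$ to be symmetric.

In the seminorm $\|\cdot\|_x$ we compare both $u^*=\bar u(g+e)$ and $u^\nu=\bar u(g+\delta)$ with $\bar u(g+\delta_x\mathbf 1)$. By (5), (6), and (7) applied to $\delta$,

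$$\|u^*-u^\nu\|\le\sqrt R+[\delta]. \tag{10}$$

By (9), $\sqrt R\le[e]$ and $[\delta]\le2[e]$. Thus $\|u^*-u^\nu\|\le3[e]$, and it remains to prove the contraction.

*Case 1.* From (4) and (10),

$$[e-\delta]\le\sqrt R+[\delta]. \tag{11}$$

If $e=0$, then $\delta=0$. Otherwise, (9) allows us to write $[e-\delta]=[e]\cos a$ with $0\le a\le\pi/2$, and it gives $\sqrt R\le[e]\sin a$. The parallelogram identity reads

$$[e-\tfrac12\delta]^2=\tfrac12[e]^2+\tfrac12[e-\delta]^2-\tfrac14[\delta]^2 .$$

If $a\ge\pi/4$, this is at most $\frac34[e]^2\le\sigma^2[e]^2$. If $a<\pi/4$, then (11) gives $[\delta]\ge(\cos a-\sin a)[e]\ge0$, and so

$$[e-\tfrac12\delta]^2\le\Big(\frac12+\frac{\cos2a+\sin2a}4\Big)[e]^2\le\frac{2+\sqrt2}4\,[e]^2=\sigma^2[e]^2 .$$

*Case 2.* Here $R\ge\frac12[e]^2$, so (9) gives $[e-\delta]^2\le\frac12[e]^2$. □

**Remark 3** *In case 1 the exact Schur complement is not needed.* Replace $\Lambda$ in $\mathbf{VI}_I$ by a symmetric matrix $\Lambda'$ with $\Lambda\le\Lambda'\le\chi\Lambda$, and put $|e|_*^2=((\Lambda+\Lambda')e,e)$. Then (9) becomes $R\le((\Lambda+\Lambda')\delta,e)-(\Lambda'\delta,\delta)$, whence

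$$|e-\tfrac12\delta|_*^2\le|e|_*^2-R-\tfrac12[\delta]^2 .$$

Inequality (11) still holds and gives $[e]^2\le(\sqrt R+2[\delta])^2\le9(R+\frac12[\delta]^2)$. So each step multiplies $|e|_*^2$ by at most $1-\frac1{9(1+\chi)}$.

**Remark 4** *For vector unknowns on non-symmetric networks, the step has no absolute contraction factor.* Take $X=\mathbb C$ and a directed cycle with a unit arc from each node to its predecessor. Let the interface nodes be $o=0,1,\dots,k$. Between $x-1$ and $x$, for $1\le x\le k$, place $N$ interior nodes with the monotone law $t\mapsto i\pi t/N$. Then

$$S_x(g)=g_x-(1+i\pi/N)^{-N}g_{x-1}\ \longrightarrow\ g_x+g_{x-1}\qquad(N\to\infty).$$

Choose constant laws on the interface so that $g_x^*=(-1)^x$ for $x\ge1$, and start from $g=0$. In the limit, $\mathbf{VI}_I$ reads $3\delta_x-\delta_{x-1}=g^*_x+g^*_{x-1}$, so $\delta_x=-3^{-x}$ for $x\geq1$. Thus $[\delta]\le1$, whereas $[g^*]^2=2k-1$.

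The diffusion can be replaced by any coercive operator comparable with it.

**Corollary 1** *Let the network be symmetric. Let $A:V\to V$, possibly nonlinear and non-symmetric, satisfy for some $0<\alpha\le\mu$*

$$\sum_z\langle(Au-Av)_z,u_z-v_z\rangle\ge\alpha\|u-v\|^2,\qquad\sum_z\langle(Au-Av)_z,w_z\rangle\le\mu\|u-v\|\,\|w\| .$$

*Then the error $\|\cdot\|$ of an approximate solution of $0\in Au+\beta(u)$ can be halved by a number of iterations of the Algorithm that depends only on $\mu/\alpha$.*

**Proof.** Put $s=\alpha/\mu^2$, and let $Tw$ solve $\mathbf P$ for the laws $s\beta_z+(sAw-Lw)_z$. As in [12], $T$ is a resolvent in $(V,\|\cdot\|)$ composed with $I-sL^{-1}A$. It is therefore a contraction with factor $q=(1-\alpha^2/\mu^2)^{1/2}$, and its fixed point $\hat u$ is the solution.

Run the Algorithm for $Tw$ from $g^0=w|_\Gamma$. By Theorem 2 and (4),

$$\|u^\nu-Tw\|\le3\sigma^\nu\|w-Tw\|\le6\sigma^\nu\|w-\hat u\| .$$

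Once $6\sigma^\nu\le(1-q)/2$, we have $\|u^\nu-\hat u\|\le\frac{1+q}2\|w-\hat u\|$. We repeat this construction. □

This covers, for instance, linear elasticity with nodal contact constraints, discretized by piecewise linear elements on a shape-regular mesh. There $\mu/\alpha$ is controlled by the elastic moduli, Korn's constant and the shape regularity.

## 4 Solution by hierarchical elimination

We now consider a symmetric minimization problem and eliminate repeatedly. At each level the eliminated nodes will be mutually non-adjacent. The pointwise law then has an explicit convex potential, and the errors of the successive levels add up instead of multiplying.

In this section the indices run over the $n$ nodes other than $o$. After scaling the energy, we suppose that the spectrum of $L$ on $V$ lies in $[1,\kappa]$, with $\kappa\ge2$. Then $1\le d_z\le\kappa$. We put

$$\Pi_{zw}=c_{zw}/d_z,\qquad\Pi_k=\Pi^{2^k},\qquad(u,v)_d=\sum_zd_z\langle u_z,v_z\rangle,\qquad\ell=\lceil\log_2\kappa\rceil .$$

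The matrices $\Pi_k$ are nonnegative, have row sums at most $1$, and are self-adjoint for $(\cdot,\cdot)_d$. Also $\|u\|^2=((I-\Pi)u,u)_d$. As $1-p^N\le N(1-p)$ on $[-1,1]$, we have

$$((I-\Pi_k)u,u)_d\le2^k\|u\|^2,\qquad(u,u)_d\le2^\ell\|u\|^2 . \tag{12}$$

### 4.1 Description of the cycle

Let $C\subset X$ be a closed convex set containing $0$, and let the $f_z$ be convex and continuous on $C$. We consider

$$J_0(u)=\tfrac12\|u\|^2+\sum_zd_zf_z(u_z),\qquad u\in C^n .$$

Starting from $f^0=f$, we define

$$\hat f^k_z(t)=\min_{s\in C}\big\{f^k_z(s)+2^{-k-1}|s-t|^2\big\},\qquad f_z^{k+1}=\frac12\Big(f^k_z+\sum_w(\Pi_k)_{zw}\hat f^k_w\Big). \tag{13}$$

Let $p_z^k(t)$ be the minimizer in (13). We then descend through the levels:

$$u_z^\ell=p_z^\ell(0),\qquad u^k_z=\frac12\Big(u_z^{k+1}+p_z^k\big((\Pi_ku^{k+1})_z\big)\Big),\quad k=\ell-1,\dots,0. \tag{14}$$

### 4.2 Convergence of the cycle

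**Proposition 2** *In every Hilbert space $X$,*

$$J_0(u^0)-\min J_0\le\Big(1-\frac1{\ell+2}\Big)\big(J_0(0)-\min J_0\big).$$

**Proof.** With $a_0=0$ and constants $a_k$ to be chosen, we put

$$J_k(u)=2^{-k-1}((I-\Pi_k)u,u)_d+\sum_zd_zf^k_z(u_z)+a_k,$$

$$G_k(u,v)=2^{-k-2}\big((u,u)_d+(v,v)_d-2(\Pi_ku,v)_d\big)+\frac12\sum_zd_z\big(f_z^k(u_z)+f^k_z(v_z)\big)+a_k .$$

The function $G_k$ is the energy of a network with two copies of each node. It is convex and symmetric in $(u,v)$, and $G_k(u,u)=J_k(u)$. Therefore

$$J_k\big(\tfrac12(u+v)\big)\le G_k(u,v). \tag{15}$$

We eliminate the copy $v$. Completing the square shows that the minimum is attained at $v_z=p_z^k((\Pi_ku)_z)$, and that

$$\min_vG_k(u,v)=2^{-k-2}((I-\Pi_{k+1})u,u)_d+\frac12\sum_zd_z\Big(f_z^k(u_z)+\hat f_z^k\big((\Pi_ku)_z\big)\Big)+a_k .$$

Let $Y_z$ be the random vector equal to $u_w$ with probability $(\Pi_k)_{zw}$, and to $0$ with the remaining probability. Since $d_z(\Pi_k)_{zw}=d_w(\Pi_k)_{wz}$, we can choose $a_{k+1}$, independently of $u$, so that

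$$J_{k+1}(u)-\min_vG_k(u,v)=\frac12\sum_zd_z\Big(\mathbb E\hat f_z^k(Y_z)-\hat f^k_z(\mathbb EY_z)\Big).$$

Each bracket is nonnegative by Jensen's inequality. Testing (13) with $s=p_z^k(\mathbb EY_z)$ shows that it is at most $2^{-k-1}\mathbb E|Y_z-\mathbb EY_z|^2$. Besides, by (12),

$$\sum_zd_z\,\mathbb E|Y_z-\mathbb EY_z|^2\le(u,u)_d-(\Pi_ku,\Pi_ku)_d\le2^{k+1}\|u\|^2 .$$

Consequently

$$\min_vG_k(u,v)\le J_{k+1}(u)\le J_k(u)+\tfrac12\|u\|^2 . \tag{16}$$

From (14), (15) and (16) we get $J_k(u^k)\le J_{k+1}(u^{k+1})$. At the top level, $u^\ell$ minimizes $J_\ell(u)+2^{-\ell-1}(\Pi_\ell u,u)_d$. The added term lies in $[0,\frac12\|u\|^2]$, by (12) and because $\Pi_\ell$ is a square. Hence

$$J_0(u^0)\le J_0(v)+\frac{\ell+1}2\|v\|^2\qquad\forall v\in C^n. \tag{17}$$

Let $\hat u$ minimize $J_0$, and take $v=\theta\hat u$ with $\theta=1/(\ell+2)$. Strong convexity gives

$$J_0(v)\le(1-\theta)J_0(0)+\theta J_0(\hat u)-\tfrac12\theta(1-\theta)\|\hat u\|^2 .$$

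As $(\ell+1)\theta^2=\theta(1-\theta)$, the quadratic terms cancel in (17). □

### 4.3 Parallel complexity

We count as one operation an arithmetic operation on real numbers, a comparison, or an evaluation of a Moreau envelope

$$\varphi_z^\tau(t)=\min_s\Big\{\varphi_z(s)+\frac1{2\tau}|s-t|^2\Big\}.$$

For a constraint $u_z\in C_z$, such an evaluation amounts to computing a distance to $C_z$.

**Theorem 3** *Let $X=\mathbb R^m$ with $m$ fixed, and let $\mathbf P$ be a symmetric minimization problem normalized as above. Given $\kappa$, a number $r\ge\|u^*\|$ and $0<\varepsilon\le\frac12$, a deterministic algorithm finds $u$ with $\|u-u^*\|\le\varepsilon r$. It performs $(n\kappa)^{O(m)}\log(1/\varepsilon)$ operations in $O(\log^4(n\kappa)\log(1/\varepsilon))$ parallel steps.*

**Proof.** It is enough to halve a known bound on the error. We translate the current approximation to $0$, absorb the resulting linear term in the $\varphi_z$, and rescale. The envelopes of the new functions are obtained from those of the old ones. So we may suppose $\|u^*\|\le1$. Below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ also refer to the product space $X^n$.

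*Smoothing.* We replace $\varphi_z$ by $\varphi_z^\tau$ with $\tau=1/(4\kappa)$. Let $\tilde J$ be the new energy and $\tilde u$ its minimizer. Put $\xi=-Lu^*$ and $\tilde\xi=-L\tilde u$. Then $\xi_z\in\partial\varphi_z(u_z^*)$ and $\tilde\xi_z\in\partial\varphi_z(\tilde u_z-\tau\tilde\xi_z)$. By monotonicity,

$$\|\tilde u-u^*\|^2\le\tau\langle\xi-\tilde\xi,\tilde\xi\rangle\le\frac\tau4|\xi|^2\le\frac1{16}.$$

The gradient of $\tilde J$ is $5\kappa$-Lipschitz and $|\tilde u|\le5/4$. Thus $\Delta(w)=\tilde J(w)-\tilde J(\tilde u)$ satisfies $\Delta(0)\le4\kappa$. Also $\|w-\tilde u\|^2\le2\Delta(w)$. It therefore suffices to reach $\Delta(w)\le1/32$.

*One cycle.* Suppose $\Delta(w)\le4\kappa$. We take $C=[-3\kappa,3\kappa]^m$ and

$$d_zf_z(t)=\varphi^\tau_z(w_z+t)+\langle(Lw)_z,t\rangle .$$

Then $J_0(u)=\tilde J(w+u)$ up to a constant, and $\tilde u-w\in C^n$. Since

$$d_z\nabla f_z(t)=\nabla\varphi_z^\tau(w_z+t)-\nabla\varphi_z^\tau(\tilde u_z)+(L(w-\tilde u))_z,$$

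the $f_z$ are $O(\kappa^2)$-Lipschitz on $C$. The $\hat f^k_z$ are Lipschitz on $C$ with constant at most $\operatorname{diam}C$. Hence, for $t\in C$, every function minimized in (13) is $M$-Lipschitz, with $M=O(\kappa^2)$.

We tabulate the functions on a grid in $C$ that comes within $\eta$ of each point of $C$, and we take all minima over this grid. By induction, the table of $f^k$ has error at most $kM\eta$. The arguments $(\Pi_ku^{k+1})_z$ in (14) belong to $C$. Each point selected there is thus optimal for the exact function up to $(2\ell+1)M\eta$.

It follows that (17) holds with an additional error of at most $(\ell+1)(2\ell+1)n\kappa M\eta$. With a suitable $\eta=(n\kappa)^{-O(1)}$, the proof of Proposition 2 gives

$$\Delta(w+u^0)\le\Big(1-\frac1{\ell+2}\Big)\Delta(w)+\frac1{64(\ell+2)} .$$

So $\Delta\le4\kappa$ is preserved, and $O(\log^2\kappa)$ cycles give $\Delta\le1/32$.

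*Cost.* The grid has $N=(n\kappa)^{O(m)}$ points. One level requires a matrix squaring, $O(nN)$ minima of $N$ numbers and $O(nN)$ sums of $n$ numbers. This takes $O(\log(n\kappa))$ parallel steps, and each cycle has $\ell+1$ levels. □

## Appendix

Here $\Pi_{zw}=c_{zw}/d_z$ is defined on all of $Z$, and no symmetry is assumed.

### Properties of the linear problem

**Lemma 1**

1. *The matrix $E$ is nonnegative with unit row sums. The numbers $\lambda_{xy}=\sum_zc_{xz}E_{zy}$ satisfy $\sum_y\lambda_{xy}=d_x$, and*
$$(\Lambda g)_x=\sum_y\lambda_{xy}(g_x-g_y),\qquad\sum_x(\Lambda g)_x=0,\qquad[g]^2=\frac12\sum_{x,y}\lambda_{xy}|g_x-g_y|^2 .$$

2. *We have $\omega_x\ge0$ and $\sum_x\omega_x=1$. For every $f:Z\to\mathbb R$,*
$$\sum_z\omega_x(z)(Lf)_z=\big(\Lambda(f|_\Gamma)\big)_x . \tag{18}$$

**Proof.**

1. By strong connectivity, the block $\Pi_{\Omega\Omega}$ has spectral radius less than $1$. So
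$$(Eg)|_\Omega=\sum_{j\ge0}\Pi_{\Omega\Omega}^{\,j}\,\Pi_{\Omega\Gamma}\,g . \tag{19}$$
Thus $E\ge0$, and $E\mathbf 1=\mathbf 1$ by uniqueness. The formula for $\Lambda$ follows. Next, $\sum_x(\Lambda g)_x=\sum_z(LEg)_z=0$ by (2). Summing identity (3), written for the weights $\lambda_{xy}$, gives the formula for $[g]^2$.

2. By (2), $L^{\mathsf T}$ is the matrix of the reversed network. Part 1, applied to it, gives the first two assertions. The function $f-E(f|_\Gamma)$ vanishes on $\Gamma$, while $L^{\mathsf T}\omega_x$ vanishes on $\Omega$. We may therefore replace $f$ by $E(f|_\Gamma)$ on the left of (18), and then only the term $z=x$ remains. □

### Properties of the operator $S$

In the next three lemmas, $g,g'\in X^\Gamma$, $h=g-g'$ and $w=\bar u(g)-\bar u(g')$. The monotonicity of the $\beta_z$ gives

$$\langle(Lw)_z,w_z\rangle\le0,\quad\text{that is,}\quad|w_z|^2\le\langle(\Pi w)_z,w_z\rangle\qquad\forall z\in\Omega . \tag{20}$$

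#### Continuity

**Lemma 2** *We have $|w_z|\le\max_x|h_x|$ for all $z$. In particular, $S$ and the $B_x^g$ are Lipschitz continuous.*

**Proof.** By (20), $|w|\le\Pi|w|$ on $\Omega$. Iterating this inequality and using (19), we get $|w|\le E|h|$. □

#### Monotonicity at one node

**Lemma 3** *For every $x\in\Gamma$,*

$$\langle S_x(g)-S_x(g'),h_x\rangle-\tfrac12(\Lambda|h|^2)_x\ \ge\ \|w\|_x^2 . \tag{21}$$

*In particular, $B_x^g$ is monotone.*

**Proof.** We write (3) for $w$, multiply by $\omega_x(z)$ and sum over $z$. By (18), the right side becomes $\frac12(\Lambda|h|^2)_x+\|w\|_x^2$. On the left, the terms with $z\in\Omega$ are nonpositive by (20). The only remaining term is $\langle(Lw)_x,h_x\rangle$. This proves (21).

When $h$ is constant, $\Lambda|h|^2=0$, and (21) gives the monotonicity of $B_x^g$. □

#### The scalar case

**Lemma 4** *If $X=\mathbb R$, there are numbers $0\le\tilde\lambda_{xy}\le\lambda_{xy}$, depending on $g$ and $g'$, such that*

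$$S_x(g)-S_x(g')=\sum_y(\lambda_{xy}h_x-\tilde\lambda_{xy}h_y).$$

*Moreover, the left side of (21) is at least $\frac14\sum_y\lambda_{xy}(h_x-h_y)^2$.*

**Proof.** By (20), $w_z=r_z(\Pi w)_z$ on $\Omega$, for some $r_z\in[0,1]$. Hence $w=\tilde Eh$, where $\tilde E$ is given by (19) with the rows of $\Pi$ multiplied by the $r_z$. Entrywise, $0\le\tilde E\le E$. We take $\tilde\lambda_{xy}=\sum_zc_{xz}\tilde E_{zy}$.

The left side of (21) is then

$$\sum_y\Big(\tfrac12\lambda_{xy}(h_x^2+h_y^2)-\tilde\lambda_{xy}h_xh_y\Big).$$

Each term is affine in $\tilde\lambda_{xy}$. It is at least $\frac14\lambda_{xy}(h_x-h_y)^2$ at both ends of the interval $[0,\lambda_{xy}]$. □

#### Proof of Proposition 1

For each $x$, we apply Lemma 3 to the data $g+e$ and $g+\delta_x\mathbf 1$, whose difference is $h^x=e-\delta_x\mathbf 1$. Since $\Lambda$ annihilates constants,

$$\tfrac12(\Lambda|h^x|^2)_x=\tfrac12(\Lambda|e|^2)_x-\langle(\Lambda e)_x,\delta_x\rangle .$$

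By Lemma 1, $\sum_x(\Lambda|e|^2)_x=0$. Therefore the left sides of (21) add up to exactly $R$, and this proves (6).

If $X=\mathbb R$, we use Lemma 4 for the same data. As $h^x_x-h^x_y=e_x-e_y$, we obtain

$$R\ge\frac14\sum_{x,y}\lambda_{xy}(e_x-e_y)^2=\frac12[e]^2 .\qquad\square$$

## References

[1] Attouch H., Briceño-Arias L.M., Combettes P.L., *A strongly convergent primal-dual method for nonoverlapping domain decomposition*, Numer. Math., Vol. 133, pp. 443-470, 2016.

[2] Audusse E., Perthame B., *Uniqueness for scalar conservation laws with discontinuous flux via adapted entropies*, Proc. Roy. Soc. Edinburgh Sect. A, Vol. 135, pp. 253-265, 2005.

[3] Brezis H., **Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert**, North-Holland, Amsterdam, 1973.

[4] Chen L., Peng R., Wang D., *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629, 2021.

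[5] Cohen M.B., Mądry A., Tsipras D., Vladu A., *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, Proc. FOCS, 2017.

[6] Dupont T., Kendall R.P., Rachford H.H., *An approximate factorization procedure for solving self-adjoint elliptic difference equations*, SIAM J. Numer. Anal., Vol. 5, pp. 559-573, 1968.

[7] Engström E., Hansen E., *Linearly convergent nonoverlapping domain decomposition methods for quasilinear parabolic equations*, arXiv:2308.15314, 2023.

[8] González R.L.V., Rofman E., Reyero G.F., *A decomposition method to solve variational inequalities. Study of the symmetric case*, Rapport de Recherche INRIA N°3536, 1998.

[9] Kato T., *Schrödinger operators with singular potentials*, Israel J. Math., Vol. 13, pp. 135-148, 1972.

[10] Kruzhkov S.N., *First order quasilinear equations in several independent variables*, Math. USSR Sbornik, Vol. 10, pp. 217-243, 1970.

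[11] Kyng R., Lee Y.T., Peng R., Sachdeva S., Spielman D.A., *Sparsified Cholesky and multigrid solvers for connection Laplacians*, arXiv:1512.01892, 2015.

[12] Lions J-L., Stampacchia G., *Variational inequalities*, Comm. Pure Appl. Math., Vol. 20, pp. 493-519, 1967.

[13] Liu C-H., Sidford A., Tu T-W., *Near-optimal parallel M-matrix scaling*, arXiv:2610.22302, 2026.

[14] Nesterov Y., Nemirovskii A., **Interior-point polynomial algorithms in convex programming**, SIAM, Philadelphia, 1994.

[15] Peng R., Spielman D.A., *An efficient parallel solver for SDD linear systems*, Proc. STOC, 2014.

[16] Vladu A., *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619, 2025.
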